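# Optimal sample complexity for convex tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an order-$d$, $N\times\cdots\times N$ tensor with CP rank $r$ and entries bounded by $\alpha$, from $m$ random entries with noise level $\sigma$. Ghadermarzy, Plan and Yılmaz proved that a convex program has mean squared error $O\big(\alpha(\alpha+\sigma)\sqrt{r^{3d-3}dN/m}\big)$, and the exponent was later lowered to $3d-5$. We show that a short sequence of convex programs has error $O\big((\alpha+\sigma)^2\,rdN\log d/m\big)$. No incoherence is assumed, and there is no logarithm in $N$, $r$ or $m$. Minimax lower bounds show that this rate is optimal and that even the factor $\log d$ cannot be removed in general. We also sharpen the guarantee for the original M-norm program. Its rank exponent drops to $d-1$, which is best possible for $d=3$, and its noiseless error is of order $m^{-1}\log m$ instead of $m^{-1/2}$.

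## 1 Introduction

Multiway arrays in seismic imaging, medical imaging and recommendation are often only partly observed. Filling in the missing entries requires a structural assumption, and a common one is low CP rank. A rank-$r$ tensor of order $d$ and side $N$ has $N^d$ entries but is described by $rdN$ numbers. One would like to estimate it from about that many samples.

Ghadermarzy, Plan and Yılmaz [10] achieved this for constant $r$. They constrained least squares by the M-norm, the atomic norm generated by rank-one sign tensors. When the entries and the noise are of size $O(1)$, their estimator reaches mean squared error $\varepsilon$ with $O(r^{3d-3}dN/\varepsilon^2)$ samples. They left the correct dependence on $r$ open. In this paper we determine the dependence on both $r$ and $\varepsilon$. Our contributions are the following.

- We show that $O(rdN\log d/\varepsilon)$ samples suffice for an estimator that solves $O(\log(1/\varepsilon))$ convex programs. A single constrained least squares program is already linear in $r$.
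- We improve the main theorem of [10] for its own estimator, in both the rank and the sample size.
- We prove that $\Omega(rdN/\varepsilon)$ samples are necessary, and that $\Omega(rdN\log d/\varepsilon)$ are necessary for small $\varepsilon$ in the presence of noise. We also show that the M-norm program cannot be linear in $r$ when $d\ge3$.

As in [10], the guarantees are statistical. We do not claim that the convex programs can be solved in polynomial time.

### 1.1 Notations and basics on tensors

Throughout, $d,N\ge2$, and a tensor is a real function on $\Omega=[N]^d$. Its *rank* is the least number of outer products $u_1\circ\cdots\circ u_d$ that sum to it. Its $j$-th *multilinear rank* is the dimension of the span of its mode-$j$ fibers, which is at most the rank. We write $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the entrywise $\ell_2$ and $\ell_\infty$ norms, and set
$$\mathcal T_r=\{X:\operatorname{rank}X\le r,\ \|X\|_\infty\le1\},\qquad \nu=rdN\log d .$$

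The *M-norm* $\|\cdot\|_M$ has unit ball $\operatorname{conv}(T_\pm)$, where $T_\pm$ is the set of rank-one sign tensors. The *max-qnorm* $\|X\|_{\max}$ is the infimum of $\prod_j\|U^{(j)}\|_{2,\infty}$ over all factorizations $X(x)=\sum_k\prod_jU^{(j)}(x_j,k)$. Here $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row of $U$.

Logarithms are natural, $C$ and $c$ denote positive universal constants, and $K_G<1.79$ is Grothendieck's constant.

### 1.2 Simplified upper bounds on the recovery error

**Theorem 1.** *Let $T^\sharp$ have rank at most $r$ and $\|T^\sharp\|_\infty\le\alpha$. Suppose we observe $Y_i=T^\sharp(\omega_i)+\sigma\xi_i$ for $i=1,\dots,m$, where the $\omega_i$ are uniform on $\Omega$, the $\xi_i$ are standard normal, and all are independent.*

1. *With probability at least $1-e^{-\nu}$, the output $\hat T$ of the convex programs (4) satisfies*
$$\frac{\|\hat T-T^\sharp\|_F^2}{N^d}\le C(\alpha+\sigma)^2\,\frac{rdN\log d}{m}.$$

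2. *Let $R=(K_G\sqrt r)^{d-1}\alpha$. With probability at least $1-2e^{-dN}$, every least squares fit $\hat T_M$ over $\{\|X\|_\infty\le\alpha,\ \|X\|_M\le R\}$ satisfies*
$$\frac{\|\hat T_M-T^\sharp\|_F^2}{N^d}\le C\sigma R\sqrt{\frac{dN}m}+C\,\frac{R^2dN}{m}\log\Big(e+\frac{\alpha^2m}{R^2dN}\Big).$$

**Remark 2.** Part 1 is a case of Theorem 9, and part 2 follows from Theorems 5 and 6. The difficulty with CP rank is that a bounded tensor may be a sum of very large rank-one terms that nearly cancel. For part 1 we never bound these terms. We show instead that *every* bounded set of rank-$r$ tensors lies in twice the symmetric convex hull of $e^{O(\nu)}$ of its own elements (Lemma 3). These elements inherit whatever bounds define the set, which allows us to localize.

### 1.3 Organization

Section 2 reviews earlier work, and Section 3 describes the convex hulls of bounded low-rank tensors. Section 4 states the recovery guarantees, and Section 5 compares them with known ones. Section 6 gives the lower bounds. The proofs are in Section 7, and Section 8 lists open problems.

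## 2 Related work

### 2.1 Past results

For matrices, Foygel and Srebro [9] showed that max-norm constrained least squares has excess error $\varepsilon$ with $O\big(rN(\sigma^2+\varepsilon)\varepsilon^{-2}\log^3(1/\varepsilon)\big)$ samples, even for dependent noise. Cai and Zhou [8] proved an $m^{-1/2}$ rate under general sampling distributions, and this is the result that [10] extends to tensors. Liu and Weng [16] removed the dimensional logarithm from several matrix completion bounds.

For $T\in\mathcal T_r$, it was shown in [10] that $\|T\|_M\le r^{(3d-3)/2}$ and $\|T\|_{\max}\le r^{(d^2-d)/2}$. Harris and Zhu [12] improved the second bound to $r^{(d^2-d-1)/2}$. Harris, López, Read and Zhu [11] improved the first to $K_Gr^{(3d-5)/2}$. To our knowledge, this gives the best previous convex guarantee that is linear in $N$ and covers all bounded rank-$r$ tensors.

More is known under the nonconvex rank constraint. For Bernoulli and Poisson data, López, Lehoucq, Llosa-Vite, Prasadan and Dunlavy [17] give the sample size $O_d(r^2N\log^{d+2}N/\varepsilon^2)$. They obtain linear dependence on $r$ for nonnegative or orthogonal decompositions, and name $rN\operatorname{polylog}N$ as the conjectured optimum. Khavari and Rabusseau [13] bound the pseudo-dimension of rank-$r$ tensors by $O(\nu)$. With standard learning theory, this already gives linear dependence on $r$ for the nonconvex estimator under bounded noise, with an extra logarithm in the $1/m$ rate. Zhang and Kileel [19] prove related covering number bounds.

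Known polynomial-time methods, such as [7, 18], assume incoherence and use at least about $N^{d/2}$ samples. There is evidence that efficient methods need this many [1].

### 2.2 Origin of the techniques

Lemma 3 applies two known devices to a polynomial parametrization. One is the tensor power argument of Barvinok [2], and the other is the construction of norming sets from Fekete points [3]. Lemma 14 is a multilinear Grothendieck inequality of the kind proved by Bombal, Pérez-García and Villanueva [4].

Burstein, Iosevich and Krause [6] used entropic descent to prove a restricted isometry estimate for flat orthogonal transforms with a single logarithm of the sparsity. Lemma 15 is a one-sided estimate of this type for arbitrary dictionaries and sampling distributions. We prove it in full but claim no novelty for the method. It is not used in Theorem 1(1).

The objective in (4) follows Koltchinskii, Lounici and Tsybakov [15]. Shrinking a feasible set on fresh batches is a standard restart scheme.

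## 3 Atomic norms of bounded low-rank tensors

### 3.1 Finitely many atoms suffice

**Lemma 3.** *Let $P:\mathbb R^p\to\mathbb R^L$ be a polynomial map of degree at most $d$, where $d\ge2$. Let $E$ be any nonempty bounded subset of its image. There is a finite set $H=-H\subset E\cup(-E)$ such that*
$$\log|H|\le7p\log d\qquad\text{and}\qquad E\subset2\operatorname{conv}(H).$$

The tensors of rank at most $s$ form the image of such a map with $p=sdN$.

Let $\|\cdot\|_{M,s}$ be the norm whose unit ball is the closed convex hull of $\mathcal T_s$. An element of $\mathcal T_1$ has factors in $[-1,1]^N$, so it is an average of elements of $T_\pm$. Hence $\|\cdot\|_{M,1}=\|\cdot\|_M$. In general
$$\|X\|_\infty\le\|X\|_{M,s}\le\|X\|_M,$$
with equality on the left when $\operatorname{rank}X\le s$.

Put $n_1=dN$, and $n_s=sdN\log d$ for $s\ge2$. Lemma 3 and the bound $|T_\pm|\le2^{dN}$ give the following.

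**Corollary 4.** *The unit ball of $\|\cdot\|_{M,s}$ lies in $2\operatorname{conv}(H)$ for a symmetric set $H\subset\mathcal T_s$ with $\log|H|\le7n_s$.*

### 3.2 M-norm and max-qnorm in terms of the rank

**Theorem 5.**

1. *If all multilinear ranks of $T$ are at most $r$, in particular if $\operatorname{rank}T\le r$, then*
$$\|T\|_M\le(K_G\sqrt r)^{d-1}\|T\|_\infty,\qquad \|T\|_{\max}\le r^{(d-1)^2/2}\|T\|_\infty .$$
2. *If $r\le N$, some $T$ with multilinear ranks at most $r$ and $\|T\|_\infty=1$ has $\|T\|_M\ge r^{(d-1)/2}/\sqrt{2d}$.*
3. *If $d\ge3$ and $r\le N$, some $T\in\mathcal T_r$ has $\|T\|_M\ge r/2$.*

Thus the exponent $(d-1)/2$ is exact for multilinear rank in every order, and for CP rank in order three.

## 4 Convex tensor completion

### 4.1 Observation model

The indices $\omega_1,\dots,\omega_m$ are drawn independently from an arbitrary distribution $\Pi=(\pi_\omega)$ on $\Omega$. We observe
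$$Y_i=T^\sharp(\omega_i)+\sigma\xi_i,\qquad i=1,\dots,m,\tag{1}$$
where $\sigma\ge0$ and the $\xi_i$ are standard normal, independent of each other and of the indices. Write
$$\|X\|_\Pi^2=\sum_\omega\pi_\omega X(\omega)^2,\qquad \|X\|_S^2=\frac1m\sum_iX(\omega_i)^2,\qquad \mathcal L_m(X)=\frac1m\sum_i(X(\omega_i)-Y_i)^2 .$$
If $\pi_\omega\ge1/(\mu N^d)$ for all $\omega$, then $\|X\|_F^2/N^d\le\mu\|X\|_\Pi^2$. Each bound below then gives a Frobenius bound.

### 4.2 Constrained least squares estimation

For $R\ge\alpha>0$, consider the convex program
$$\min_X\ \mathcal L_m(X)\quad\text{subject to}\quad X\in K_s(\alpha,R):=\{X:\|X\|_\infty\le\alpha,\ \|X\|_{M,s}\le R\}.\tag{2}$$
It uses neither $\Pi$ nor $\sigma$. For $s=1$ it is the program of [10].

**Theorem 6.** *Let $T^\sharp\in K_s(\alpha,R)$. With probability at least $1-2e^{-n_s}$, every $\hat T\in K_s(\alpha,R)$ with $\mathcal L_m(\hat T)\le\mathcal L_m(T^\sharp)$, and hence every minimizer of (2), satisfies*
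$$\|\hat T-T^\sharp\|_\Pi^2\le C\sigma R\sqrt{\frac{n_s}m}+C\,\frac{R^2n_s}m\log\Big(e+\frac{\alpha^2m}{R^2n_s}\Big).\tag{3}$$

**Remark 7.** For $T^\sharp\in\alpha\mathcal T_r$ we may take $s=r$ and $R=\alpha$, so one convex program has sample complexity linear in $r$. The theorem also covers the max-qnorm estimator of [10], because $\|X\|_M\le K_G^{d-1}\|X\|_{\max}$ (see Section 7.2).

Under the nonconvex rank constraint, the noise term also decays like $1/m$.

**Corollary 8.** *Let $T^\sharp\in\alpha\mathcal T_r$. With probability at least $1-2e^{-\nu}$, every $\hat T\in\alpha\mathcal T_r$ with $\mathcal L_m(\hat T)\le\mathcal L_m(T^\sharp)$ satisfies*
$$\|\hat T-T^\sharp\|_\Pi^2\le C\,\frac\nu m\Big(\sigma^2+\alpha^2\log\Big(e+\frac m\nu\Big)\Big).$$

### 4.3 Localized convex estimation

Suppose now that $\Pi$ is known, as it is under uniform sampling, together with upper bounds $r,\alpha,\sigma$. We can then keep convexity, obtain the $1/m$ rate, and remove the logarithm in $m$.

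Put $C_0=10^5$ and $\rho_k=2^{-k}\alpha$. Let $J$ be the largest nonnegative integer with $\rho_J^2\ge C_0(\alpha+\sigma)^2\nu/m$, or $J=0$ if there is none. Fix disjoint batches $B_0,\dots,B_{J-1}\subset[m]$ of sizes
$$m_k=\big\lceil C_0(\alpha+\sigma)^2\nu\,(J-k)/\rho_k^2\big\rceil .$$
These batches fit, since $\sum_km_k\le2C_0(\alpha+\sigma)^2\nu\rho_J^{-2}\sum_{j\ge1}j4^{-j}\le m$ when $J\ge1$.

Start from $T_0=0$. Given $T_k$, define
$$E_k=\{X\in\alpha\mathcal T_r:\|X-T_k\|_\Pi\le\rho_k\},\qquad \mathcal C_k=\overline{\operatorname{conv}}\,(E_k\cup\{T_k\}),$$
and solve the convex program
$$T_{k+1}\in\operatorname*{arg\,min}_{X\in\mathcal C_k}\ \Big\{\|X-T_k\|_\Pi^2-\frac2{m_k}\sum_{i\in B_k}\big(Y_i-T_k(\omega_i)\big)\,(X-T_k)(\omega_i)\Big\}.\tag{4}$$
The output is $\hat T=T_J$.

**Theorem 9.** *For every $\Pi$, every $m\ge1$ and every $T^\sharp\in\alpha\mathcal T_r$, the bound*
$$\|\hat T-T^\sharp\|_\Pi^2\le C(\alpha+\sigma)^2\,\frac{rdN\log d}m$$
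*holds with probability at least $1-e^{-\nu}$. It also holds in expectation.*

**Remark 10.** The proof needs only i.i.d. pairs $(\omega_i,\xi_i)$ with $\mathbb E[\xi_i\mid\omega_i]=0$ and $\mathbb E[|\xi_i|^j\mid\omega_i]\le j!/2$ for integers $j\ge2$. It therefore covers Bernoulli and Poisson observations with mean $T^\sharp$, with $\sigma$ depending only on $\alpha$. For sampling with replacement, this attains the sample size conjectured in [17], with no power of $\log N$.

## 5 Comparison to past results

The table gives sample sizes sufficient for mean squared error $\varepsilon\le1/2$ under uniform sampling. We take $\alpha=1$ and omit factors that depend only on $d$.

| Result | Estimator | Samples |
|---|---|---|
| [10] | M-norm | $(1+\sigma^2)\,r^{3d-3}N/\varepsilon^2$ |
| [11] | M-norm | $(1+\sigma^2)\,r^{3d-5}N/\varepsilon^2$ |
| [17] | rank constraint, count data | $r^2N\log^{d+2}N/\varepsilon^2$ |
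| Theorems 5 and 6 | M-norm | $r^{d-1}N\big(\sigma^2/\varepsilon^2+\log(1/\varepsilon)/\varepsilon\big)$ |
| Theorem 6 | program (2), $s=r$ | $rN\big(\sigma^2/\varepsilon^2+\log(1/\varepsilon)/\varepsilon\big)$ |
| Theorem 9 | programs (4) | $(1+\sigma^2)\,rN/\varepsilon$ |

Theorem 6 also improves [10, Theorem 8] at a fixed radius $R$. Put $y=\alpha^2m/(R^2dN)$; neither bound is informative unless $y$ is large. The noise terms agree, while the remaining term drops from $\alpha^2/\sqrt y$ to $\alpha^2\log(e+y)/y$.

For matrices with Gaussian noise, Theorem 6 improves the sample size in [9]. The factor $\log^3(1/\varepsilon)$ disappears from the noise term and becomes $\log(1/\varepsilon)$ in the other term.

## 6 Information theoretic lower bounds

In this section $\Pi$ is uniform. Define the minimax risk in model (1) by
$$\mathcal R=\inf_{\hat T}\ \sup_{T^\sharp\in\alpha\mathcal T_r}\ \mathbb E\,\frac{\|\hat T-T^\sharp\|_F^2}{N^d}.$$

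**Theorem 11.** *Let $N\ge64$ and $r\le N$. Then:*

1. $\mathcal R\ge c\min\{\alpha^2,\ \sigma^2rdN/m\}$.
2. $\mathcal R\ge c\min\{2^{-d}\alpha^2,\ \sigma^2rdN\log d/m\}$.
3. *If $m\le N^2/64$, then $\mathcal R\ge c\alpha^2\min\{1,\ rdN/m\}$, even when $\sigma=0$.*

Whenever $\sigma\ge\alpha$ or $m\le N^2/64$, the better of Theorem 9 and the trivial bound $\alpha^2$ is therefore optimal within a factor $C\log d$. If $\sigma\ge\alpha$ and $m\ge2^d(\sigma/\alpha)^2\nu$, the bounds match in all parameters:
$$c\,\frac{\sigma^2rdN\log d}m\le\mathcal R\le C\,\frac{\sigma^2rdN\log d}m .$$

For $s=1$ and fixed $d$, the first term of (3) is matched by the lower bound in [10, Section 6]. The second term is also sharp for that estimator, including its logarithm.

**Theorem 12.** *Let $s=1$, $\sigma=0$, $T^\sharp=0$, $R\ge\alpha$ and $R^2N/\alpha^2\le m\le N^2/4$. One can choose a minimizer $\hat T$ of (2) so that*
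$$\mathbb E\,\frac{\|\hat T-T^\sharp\|_F^2}{N^d}\ge c\,\frac{R^2N}m\log\Big(e+\frac{\alpha^2m}{R^2N}\Big).$$

**Remark 13.** Let $d\ge3$ and let $N$ be large compared with $r^2$. By Theorem 5(3), $K_1(\alpha,R)$ contains $\alpha\mathcal T_r$ only if $R\ge r\alpha/2$. A guarantee for all minimizers of the M-norm program thus requires $\Omega(r^2N)$ samples. For $d=3$ this matches Theorem 1(2), and it explains why we need atoms of higher rank.

## 7 Proofs

### 7.1 Proof of Lemma 3

Put $k=4dp$. Let $\mathcal V$ be the space of restrictions to $E$ of polynomials on $\mathbb R^L$ of degree at most $k$, and let $D=\dim\mathcal V$. The restriction of a polynomial $q$ is determined by $q(P(\cdot))$, which has degree at most $dk$ in $p$ variables. Therefore
$$2D\le2\binom{p+dk}{p}\le\big(2e(1+4d^2)\big)^p\le(24d^2)^p\le d^{7p}\le2^k .$$

Fix a basis $q_1,\dots,q_D$ of $\mathcal V$. The function $|\det(q_a(h_b))_{a,b}|$ of $(h_1,\dots,h_D)\in E^D$ is bounded and not identically zero. Choose $h_1,\dots,h_D$ at which it is at least half its supremum. By Cramer's rule, for each $x\in E$ there are coefficients $|c_b|\le2$ such that
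$$q(x)=\sum_{b=1}^Dc_b\,q(h_b)\qquad\text{for all }q\in\mathcal V .$$

Apply this to $q=\ell^k$, where $\ell$ is any linear functional on $\mathbb R^L$. We obtain
$$|\ell(x)|\le(2D)^{1/k}\max_b|\ell(h_b)|\le2\max_b|\ell(h_b)| .$$
By the separation theorem, $x\in2\operatorname{conv}(H)$ for $H=\{\pm h_1,\dots,\pm h_D\}$. Finally, $|H|\le2D\le d^{7p}$. ∎

### 7.2 Proof of Theorem 5

We use two classical facts.

*Grothendieck's inequality.* Given finitely many vectors $u_a,v_b$ in a Euclidean unit ball, there are random signs $\zeta_a,\zeta'_b$ with $\langle u_a,v_b\rangle=K_G\,\mathbb E[\zeta_a\zeta'_b]$ for all $a,b$.

*The Kiefer–Wolfowitz theorem [14].* For every subspace of $\mathbb R^N$ of dimension $k\ge1$, there are a probability measure $\mu$ on $[N]$ and a basis $f_1,\dots,f_k$ of the subspace, orthonormal in $L_2(\mu)$, such that $\sum_if_i(x)^2\le k$ for every $x\in[N]$.

**Lemma 14.** *Let $u_j:[N]\to\mathbb R^{r_j}$ for $j<d$, and $g:[N]\to\mathbb R^{r_1}\otimes\cdots\otimes\mathbb R^{r_{d-1}}$, take values in the Euclidean unit balls. Then the tensor*
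$$T(x)=\big\langle u_1(x_1)\otimes\cdots\otimes u_{d-1}(x_{d-1}),\ g(x_d)\big\rangle\tag{5}$$
*satisfies $\|T\|_M\le K_G^{d-1}$.*

*Proof.* We use induction on $d$. For $d=1$, $T$ is a vector in $[-1,1]^N$ and hence an average of sign vectors.

For $d\ge2$, let $I$ range over the indices $(i_2,\dots,i_{d-1})$. Write $g(y)=\sum_Ib_I(y)\,v_I(y)\otimes e_I$, with unit vectors $v_I(y)\in\mathbb R^{r_1}$ and $\sum_Ib_I(y)^2\le1$. Grothendieck's inequality gives random signs with
$$\langle u_1(x),v_I(y)\rangle=K_G\,\mathbb E[\zeta(x)\zeta'(I,y)] .$$
Hence $T=K_G\,\mathbb E[\zeta\circ T']$, where
$$T'(x_2,\dots,x_d)=\Big\langle u_2(x_2)\otimes\cdots\otimes u_{d-1}(x_{d-1}),\ \sum_Ib_I(x_d)\,\zeta'(I,x_d)\,e_I\Big\rangle .$$
For every outcome of the signs, the last vector has norm at most one. By induction, $\|\zeta\circ T'\|_M\le\|T'\|_M\le K_G^{d-2}$. ∎

Given a CP factorization of $X$, take $u_j(x)$ to be row $x$ of $U^{(j)}$ and $g(y)=\sum_kU^{(d)}(y,k)\,e_k^{\otimes(d-1)}$. After rescaling, the lemma gives $\|X\|_M\le K_G^{d-1}\|X\|_{\max}$, as used in Remark 7.

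*Part 1.* Assume $\|T\|_\infty=1$. For each $j<d$, apply the Kiefer–Wolfowitz theorem to the span of the mode-$j$ fibers. Let $\mu_j$ be the resulting measure and $u_j(x)$ the vector of values of the basis at $x$. Then $\|u_j(x)\|_2\le\sqrt r$.

Each slice $T(\cdot,\dots,\cdot,y)$ lies in the tensor product of these spans, so $T$ has the form (5). Parseval's identity in $L_2(\mu_1\otimes\cdots\otimes\mu_{d-1})$ gives
$$\|g(y)\|_2^2=\int T(x_1,\dots,x_{d-1},y)^2\,d\mu_1\cdots d\mu_{d-1}\le1 .$$
Lemma 14 now gives the M-norm bound.

Formula (5) is also a CP factorization whose columns are indexed by $(i_1,\dots,i_{d-1})$. The rows of its last factor have norm at most $1$. The rows of each other factor have squared norm at most $r^{d-2}\cdot r$. This gives the max-qnorm bound.

*Part 2.* Every tensor satisfies
$$\|T\|_F^2\le\|T\|_M\max_{h\in T_\pm}\langle T,h\rangle .\tag{6}$$
Let $T$ have independent random signs on $[r]^d$ and zeros elsewhere. The maximum in (6) is over at most $2^{dr}$ Rademacher sums of length $r^d$. Its expectation is therefore at most $\sqrt{2d}\,r^{(d+1)/2}$. Since $\|T\|_F^2=r^d$, some outcome has the stated M-norm.

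*Part 3.* Let $k\in(r/2,r]$ be a power of two, and let $W$ be a $k\times k$ Hadamard matrix. On $[k]^3$ set
$$T(z,x,y)=W(z,x)\,W(z,y).$$
This is a sign tensor of rank at most $k$, and $\|T\|_F^2=k^3$. For sign vectors $w,u,v$,
$$\langle T,w\circ u\circ v\rangle\le\sum_z|(Wu)_z|\,|(Wv)_z|\le\|Wu\|_2\|Wv\|_2=k^2 .$$
Pad $T$ with zeros to a tensor on $[N]^d$. Then (6) gives $\|T\|_M\ge k$. ∎

### 7.3 Proof of Theorem 6 and Corollary 8

**Lemma 15.** *Let $H\subset[-R,R]^\Omega$ be finite, and let $V>0$ satisfy $V\ge R^2\log|H|$. Put $F=\{f\in\operatorname{conv}(H):\|f\|_\infty\le\alpha\}$. For $u>0$, with probability at least $1-e^{-u}$, all $f\in F$ satisfy*
$$\|f\|_\Pi^2\le3\|f\|_S^2+\frac Cm\Big(V\log\Big(e+\frac{\alpha^2m}V\Big)+\alpha^2u\Big).$$

*Proof.* In the first two steps the sample is fixed. We identify each $f$ with the vector $(f_i)_{i\le m}=(f(\omega_i))_{i\le m}$.

*Step 1: encoding $f$ at all scales.* For $\theta\in\mathbb R^m$ define
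$$\Phi(\theta)=R^2\log\Big(\frac1{|H|}\sum_{h\in H}e^{\langle\theta,h\rangle/R^2}\Big).$$
The derivative $\partial_i^2\Phi$ is $R^{-2}$ times a variance of $h_i$, so it is at most $1$. Given $f\in F$, put $\Psi(\theta)=\Phi(\theta)-\langle\theta,f\rangle$. Then $\Psi(0)=0$. Also $\Psi\ge-V$, because $\langle\theta,f\rangle\le\max_h\langle\theta,h\rangle$.

Put $\tau_j=2^{-j}\alpha/16$. Starting from $\theta=0$, run stages $j=1,2,\dots$ in order. In stage $j$, as long as some $|\partial_i\Psi(\theta)|$ exceeds $\tau_j$, move $\theta_i$ by $\tau_j$ in the descent direction. Each move lowers $\Psi$ by at least $\tau_j^2/2$, so every stage ends.

Let $\tau_jz_j$, with $z_j\in\mathbb Z^m$, be the total displacement in stage $j$. Define
$$g(z_1,\dots,z_j)=\nabla\Phi\Big(\sum_{l\le j}\tau_lz_l\Big).$$
As a function of integer vectors, $g$ does not depend on $f$. The sequence $(z_j)$ produced by $f$ satisfies
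$$\|g(z_1,\dots,z_j)-f\|_\infty\le\tau_j\quad\text{for all }j,\qquad\sum_j\tau_j^2\|z_j\|_1\le2V.\tag{7}$$

*Step 2: a bound for the symmetrized process.* Let $\eta_i$ be independent random signs, and put
$$Z=\sup_{f\in F}\sum_i\big(\eta_i-\tfrac12\big)f_i^2,\qquad q=\Big(e+\frac{\alpha^2m}V\Big)^{-1},\qquad B=2052\,V\log\frac1q .$$
We claim that
$$\mathbb E\,e^{Z/(2\alpha^2)}\le e^{B/\alpha^2}.\tag{8}$$

For $t\in(0,\alpha]$, define $j=j(t)$ by $2^{-j}\alpha<t\le2^{1-j}\alpha$, so that $\tau_j<t/16$. Let
$$A_t(z)=\{i:|g(z_1,\dots,z_j)_i|>t\}.$$
Suppose $z$ is produced by $f$. By (7), $|f_i|>17t/16$ implies $i\in A_t(z)$, which in turn implies $|f_i|>15t/16$. Hence $w_i=\int_0^\alpha2t\,\mathbf 1\{i\in A_t(z)\}\,dt$ satisfies
$$(15/16)^2w_i\le f_i^2\le(17/16)^2w_i .$$
Checking the two values of $\eta_i$ gives
$$\big(\eta_i-\tfrac12\big)f_i^2\le\big(\eta_i-\tfrac14\big)w_i .\tag{9}$$

Consider the probability measure $Q(v)=\big(\frac{1-q}{1+q}\big)^mq^{\|v\|_1}$ on $\mathbb Z^m$. Since $q\le1/2$, we have $\log(1/Q(v))\le\|v\|_1\log(1/q)+3mq$. Define
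$$W_t=\sum_{z_1,\dots,z_{j(t)}\in\mathbb Z^m}\ \prod_{l\le j(t)}Q(z_l)\ \exp\Big(\frac12\sum_{i\in A_t(z)}\big(\eta_i-\tfrac14\big)\Big).$$
Because $\cosh(1/2)\le e^{1/8}$, we have $\mathbb EW_t\le1$.

Bound $W_t$ below by the single term produced by $f$, take logarithms, and integrate against $2t\,dt$. The vector $z_l$ appears exactly when $t\le2^{1-l}\alpha=32\tau_l$. Together with (9), this gives
$$\frac12\sum_i\big(\eta_i-\tfrac12\big)f_i^2\le\int_0^\alpha2t\log W_t\,dt+\sum_{l\ge1}(32\tau_l)^2\log\frac1{Q(z_l)} .$$
By (7), the last sum is at most $2048V\log(1/q)+4\alpha^2mq\le B$. The integral does not depend on $f$. Jensen's inequality for the probability measure $2t\,dt/\alpha^2$ on $(0,\alpha]$ now gives (8).

*Step 3: symmetrization.* Let $G=m\sup_{f\in F}\big(\frac12\|f\|_\Pi^2-\frac32\|f\|_S^2\big)$, and let $(\omega'_i)$ be an independent copy of the sample. Then $G$ is at most the expectation over $(\omega_i')$ of
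$$\sup_{f\in F}\sum_i\Big[f(\omega'_i)^2-f(\omega_i)^2-\tfrac12\big(f(\omega'_i)^2+f(\omega_i)^2\big)\Big].$$
Exchanging $\omega_i$ and $\omega_i'$ whenever $\eta_i=-1$ preserves the law of this supremum. After the exchange it is at most $Z'+Z''$, where $Z'$ is the variable $Z$ for $(\omega',\eta)$ and $Z''$ is the variable $Z$ for $(\omega,-\eta)$.

By Jensen's inequality, Cauchy–Schwarz and (8), $\mathbb Ee^{G/(4\alpha^2)}\le e^{B/\alpha^2}$. Markov's inequality gives $G\le4(B+\alpha^2u)$ with probability at least $1-e^{-u}$. ∎

*Proof of Theorem 6.* Let $\Delta=\hat T-T^\sharp$, and take $H$ from Corollary 4. Then $\Delta\in\operatorname{conv}(4RH)$ and $\|\Delta\|_\infty\le2\alpha$. The inequality $\mathcal L_m(\hat T)\le\mathcal L_m(T^\sharp)$ reads
$$\|\Delta\|_S^2\le\frac{2\sigma}m\sum_i\xi_i\Delta(\omega_i).\tag{10}$$

By the Gaussian tail bound and a union bound, $\max_{h\in H}\sum_i\xi_ih(\omega_i)\le4\sqrt{mn_s}$ except with probability $|H|e^{-8n_s}\le e^{-n_s}$. On this event, $\|\Delta\|_S^2\le32\sigma R\sqrt{n_s/m}$.

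Now apply Lemma 15 to the set $4RH$, with entry bound $2\alpha$, $V=112R^2n_s$ and $u=n_s$. Since $\alpha\le R$, we obtain (3). ∎

*Proof of Corollary 8.* Let $E$ be the set of Euclidean unit vectors of the form $(X(\omega_i))_{i\le m}$ with $\operatorname{rank}X\le2r$. Given the indices, Lemma 3 provides a set $H'$ of unit vectors with $\log|H'|\le14\nu$ and $E\subset2\operatorname{conv}(H')$. Except with probability $e^{-\nu}$, we have $\max_{h\in H'}\langle\xi,h\rangle\le\sqrt{30\nu}$. Since $\operatorname{rank}\Delta\le2r$, (10) then gives $\|\Delta\|_S^2\le480\sigma^2\nu/m$.

Lemma 3 applied to $\mathcal T_r$ gives a fixed $H\subset\mathcal T_r$ with $\log|H|\le7\nu$ and $\Delta\in\operatorname{conv}(4\alpha H)$. Apply Lemma 15 with $V=112\alpha^2\nu$ and $u=\nu$. ∎

### 7.4 Proof of Theorem 9

We use Bernstein's inequality in the following form [5, Theorem 2.10]. Let $U_1,\dots,U_n$ be i.i.d. with $\mathbb E|U_i|^j\le\frac{j!}2v\,a^{j-2}$ for all integers $j\ge2$. Then, with probability at least $1-e^{-x}$,
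$$\frac1n\sum_i(U_i-\mathbb EU_i)\le\sqrt{\frac{2vx}n}+\frac{ax}n .$$

The definition of $\mathcal C_k$ ensures that $\|T_k\|_\infty\le\alpha$ and $\|T_{k+1}-T_k\|_\Pi\le\rho_k$ always hold. Call $T_k$ *good* if $\|T_k-T^\sharp\|_\Pi\le\rho_k$. The starting point $T_0$ is good. We show that, conditionally on the earlier batches, a good $T_k$ is followed by a good $T_{k+1}$ except with probability $e^{-2\nu(J-k)}$.

*Reduction to finitely many atoms.* Suppose $T_k$ is good, so that $T^\sharp\in E_k$. Put $D=T^\sharp-T_k$ and define the linear functional
$$Z(X)=\frac1{m_k}\sum_{i\in B_k}\big(D(\omega_i)+\sigma\xi_i\big)X(\omega_i)-\sum_\omega\pi_\omega D(\omega)X(\omega).$$
The objective in (4) equals $\|X-T^\sharp\|_\Pi^2-\|D\|_\Pi^2-2Z(X-T_k)$. Comparing its values at $T_{k+1}$ and $T^\sharp$ gives
$$\|T_{k+1}-T^\sharp\|_\Pi^2\le2Z(T_{k+1}-T^\sharp).$$

The set $E_k-T_k$ is a bounded subset of the image of a polynomial map of degree $d$ in $rdN$ variables. Let $H$ be the set that Lemma 3 provides for it. It depends only on the earlier batches, and $\log|H|\le7\nu$. Each $h\in H$ belongs to $E_k-T_k$ up to sign, so
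$$\|h\|_\Pi\le\rho_k,\qquad\|h\|_\infty\le2\alpha .$$
Both $T_{k+1}-T_k$ and $T^\sharp-T_k$ lie in $2\operatorname{conv}(H)$, and $H$ is symmetric. Therefore
$$\|T_{k+1}-T^\sharp\|_\Pi^2\le8\max_{h\in H}Z(h).\tag{11}$$

*Concentration.* Put $b=2(\alpha+\sigma)$. We have $\|D\|_\infty\le2\alpha$, and $\mathbb E|\xi_i|^j\le j!/2$ for $j\ge2$. Minkowski's inequality therefore gives
$$\mathbb E\big[|D(\omega_i)+\sigma\xi_i|^j\mid\omega_i\big]\le\frac{j!}2\,b^j .$$
Thus $U_i=(D(\omega_i)+\sigma\xi_i)h(\omega_i)$ satisfies Bernstein's condition with $v=b^2\rho_k^2$ and $a=2\alpha b$.

Take $x=9\nu(J-k)$, so that $x/m_k\le9\rho_k^2/(C_0(\alpha+\sigma)^2)$. Except with probability $|H|e^{-x}\le e^{-2\nu(J-k)}$,
$$\max_{h\in H}Z(h)\le\Big(2\sqrt{18/C_0}+36/C_0\Big)\rho_k^2\le\frac{\rho_k^2}{32}.$$
By (11), $\|T_{k+1}-T^\sharp\|_\Pi^2\le\rho_k^2/4=\rho_{k+1}^2$, so $T_{k+1}$ is good.

*Gathering the stages.* Note that $\nu\ge4\log2$. All iterates are good except with probability $\sum_{j\ge1}e^{-2\nu j}\le e^{-\nu}$. By the choice of $J$,
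$$\rho_J^2\le4C_0(\alpha+\sigma)^2\nu/m,$$
which proves the bound in probability.

If $T_{k+1}$ is the first iterate that is not good, then $\|T_J-T^\sharp\|_\Pi\le\rho_k+\sum_{l\ge k}\rho_l\le3\rho_k$. Hence
$$\mathbb E\|T_J-T^\sharp\|_\Pi^2\le\rho_J^2\Big(1+9\sum_{j\ge1}4^je^{-2\nu j}\Big)\le2\rho_J^2 .$$
This proves the bound in expectation. ∎

### 7.5 Proof of Theorem 11

#### Packing set construction

In this subsection, the inner product of two tensors of order $d-1$ is normalized by $N^{d-1}$. A *packing* is a set of rank-one tensors of order $d-1$ that have norm one and pairwise inner products at most $1/2$.

**Lemma 16.** *Let $N\ge64$.*

1. *There is a packing of sign tensors with at least $e^{(d-1)N/16}$ elements.*
2. *If $d\ge100$, there is a packing with entries bounded by $2^{(d-1)/2}$ and at least $\big(\frac{d-1}{42}\big)^{(d-1)N/6}$ elements.*

*Proof.* (1) The inner product of a fixed rank-one sign tensor with a uniformly random one is a product of $d-1$ independent averages of $N$ signs. It exceeds $1/2$ only if every average exceeds $1/2$ in absolute value. By Hoeffding's inequality, this has probability at most
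$$(2e^{-N/8})^{d-1}\le e^{-(d-1)N/16}.$$
Take a packing that is maximal among sign tensors. Every rank-one sign tensor has inner product above $1/2$ with one of its elements, so the packing has the stated size.

(2) Let $k=\lfloor N/2\rfloor$. For $\phi\in[0,\pi/2]^k$ put
$$u(\phi)=\sqrt2\,(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_k,\sin\phi_k),$$
and append an entry $1$ if $N$ is odd. Since $1-\cos t\ge t^2/3$ for $|t|\le\pi/2$,
$$0\le\frac{u(\phi)\cdot u(\phi')}N=1-\frac2N\sum_i\big(1-\cos(\phi_i-\phi_i')\big)\le\exp\Big(-\frac{2\|\phi-\phi'\|_2^2}{3N}\Big).$$

Outer products of $d-1$ such vectors have norm one and are indexed by $[0,\pi/2]^q$, where $q=(d-1)k\ge(d-1)N/3$. Parameters at distance at least $\sqrt{2N}$ give inner product at most $e^{-4/3}<1/2$. A ball of that radius in $\mathbb R^q$ has volume at most $(4\pi eN/q)^{q/2}$. A maximal separated subset of the cube therefore has at least
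$$\Big(\frac{\pi q}{16eN}\Big)^{q/2}\ge\Big(\frac{d-1}{42}\Big)^{(d-1)N/6}$$
points. ∎

#### Reduction to testing

Let $\mathcal P$ be one of these packings, and let $\Lambda\ge4$ be the logarithm of the stated lower bound on its size. Choose disjoint sets $I_1,\dots,I_r\subset[N]$, each of size $\ell\ge1$. Draw $h_1,\dots,h_r$ independently and uniformly from $\mathcal P$, and put
$$T^\sharp=a\sum_{j=1}^r\mathbf 1_{I_j}\circ h_j .$$
This tensor has rank at most $r$. In each case below, $a$ is chosen so that its entries are bounded by $\alpha$.

Given the indices, only observations in the slab $I_j\times[N]^{d-1}$ carry information about $h_j$, and they are conditionally independent given $h_j$. Their expected number is $m\ell/N$. So the mutual information between $h_j$ and the data is at most $\kappa m\ell/N$, where $\kappa$ bounds the information in one observation at a uniform location in the slab.

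Comparing with the law $\mathcal N(0,\sigma^2)$ allows $\kappa=a^2/(2\sigma^2)$. For the sign packing we may also take $\kappa=\log2$, whatever the value of $\sigma$.

Suppose that $\kappa m\ell/N\le\Lambda/4$. By Fano's inequality, any guess of $h_j$ is wrong with probability at least $1-\frac14-\frac{\log2}4\ge\frac12$. Distinct candidates are at mean squared distance at least $a^2$ on the slab. If the candidate nearest to $\hat T$ is wrong, the mean squared error of $\hat T$ on that slab is at least $a^2/4$. Summing over the slabs gives
$$\mathcal R\ge\frac{a^2r\ell}{8N}.\tag{12}$$

For parts 1 and 2 we may assume $\sigma>0$. Let $\beta$ be the entry bound of the packing, and take
$$\ell=\lfloor N/r\rfloor,\qquad a^2=\min\Big\{\frac{\alpha^2}{\beta^2},\ \frac{\sigma^2r\Lambda}{2m}\Big\}.$$
Then (12) gives $\mathcal R\ge a^2/16$. The sign packing proves part 1, and also part 2 for $d<100$. For $d\ge100$, the second packing has $\Lambda\ge c\,dN\log d$ and proves part 2.

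For part 3, use the sign packing with $a=\alpha$ and $\ell=\lfloor\min\{N/r,\ N\Lambda/(4m)\}\rfloor$. The assumption $m\le N^2/64$ ensures $\ell\ge1$, and (12) gives the claim. ∎

### 7.6 Proof of Theorem 12

Put
$$k=\lfloor R^2/\alpha^2\rfloor,\qquad y=\frac m{kN}\ge1,\qquad L=\log(e+y),\qquad b=\Big\lfloor\frac{N^2L}{4m}\Big\rfloor .$$
Then $1\le b\le N/2$. Choose $q=\lfloor N/b\rfloor\ge2ky/L$ disjoint blocks of size $b$ in $[N]$. A *cell* is the set of indices with a given first coordinate and with second coordinate in a given block.

A cell contains no sample with probability $(1-b/N^2)^m\ge e^{-L/2}$. Let $U$ be the number of empty cells with a given first coordinate. Since $L\le\sqrt{e+y}$,
$$\mathbb EU\ge\frac{2ky}{L\sqrt{e+y}}\ge\frac{2ky}{e+y}\ge\frac k2 .$$
Two distinct cells are both empty with probability $(1-2b/N^2)^m\le(1-b/N^2)^{2m}$, so $\operatorname{Var}U\le\mathbb EU$. The Paley–Zygmund inequality gives $\mathbb P(U\ge\mathbb EU/2)\ge1/12$. Hence $\mathbb E\min\{U,k\}\ge k/48$.

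For each first coordinate, select $\min\{U,k\}$ empty cells. Let $\hat T$ equal $\alpha/2$ on the selected cells and $0$ elsewhere. Then
$$\hat T(x)=\tfrac\alpha2\langle u(x_1),v(x_2)\rangle,$$
where $u(x_1)\in\{0,1\}^q$ marks the selected blocks and $v(x_2)$ marks the block containing $x_2$, if there is one. Grothendieck's inequality gives $\|\hat T\|_M\le K_G\sqrt k\,\alpha/2\le R$.

So $\hat T$ is feasible. It vanishes on the sample, so it minimizes (2). Finally,
$$\mathbb E\,\frac{\|\hat T\|_F^2}{N^d}\ge\frac{\alpha^2}4\cdot\frac bN\cdot\frac k{48}\ge\frac{\alpha^2kNL}{1536\,m}.$$
Since $R^2/2\le\alpha^2k\le R^2$, the theorem follows. ∎

## 8 Future directions and open problems

We have determined the sample complexity of completing a bounded rank-$r$ tensor and attained it by convex programming. Several questions remain.

- For $d\ge4$, the largest M-norm in $\mathcal T_r$ lies between $r/2$ and $(K_G\sqrt r)^{d-1}$. We do not know whether the true exponent grows with $d$.
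- We proved that the factor $\log d$ is necessary only for noisy data and small target error. Is it needed without noise, or at constant error?
- The programs (4) use $\Pi$. Can a convex estimator attain the rate of Theorem 9 without knowing the sampling distribution?
- In view of [1], a polynomial-time method at this sample size is unlikely in general. It would be useful to identify classes of tensors for which (2) or (4) can be approximated efficiently.

## References

[1] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521.

[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993.

[3] T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.* 106 (2012).

[4] F. Bombal, D. Pérez-García and I. Villanueva. Multilinear extensions of Grothendieck's theorem. *Q. J. Math.* 55 (2004), 441–450.

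[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[7] C. Cai, G. Li, H. V. Poor and Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.

[8] T. T. Cai and W.-X. Zhou. Matrix completion via max-norm constrained optimization. *Electron. J. Stat.* 10 (2016), 1493–1525.

[9] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT 2011; arXiv:1102.3923.

[10] N. Ghadermarzy, Y. Plan and Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965.

[11] K. D. Harris, O. López, A. Read and Y. Zhu. Spectral gap-based deterministic tensor completion. arXiv:2306.06262.

[12] K. D. Harris and Y. Zhu. Deterministic tensor completion with hypergraph expanders. *SIAM J. Math. Data Sci.* 3 (2021).

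[13] B. Khavari and G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

[14] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12 (1960), 363–366.

[15] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear norm penalization and optimal rates for noisy low rank matrix completion. arXiv:1011.6256.

[16] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

[17] O. López, R. Lehoucq, C. Llosa-Vite, A. Prasadan and D. M. Dunlavy. The average spectrum norm and near-optimal tensor completion. arXiv:2404.10085.

[18] D. Xia, M. Yuan and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934.

[19] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
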